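\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{mainlemma}{Main Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Sing}{\operatorname{Sing}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Generalized Gaussian processes beyond $b=1$\\ and the backward free heat flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H(V)$ be the number of blocks of a pair-partition $V$ which cross another block. M.~and W.~Bo\.zejko proved that if $t$ is the function of a generalized strong Gaussian process, then so is $b^Ht$ for $0\le b\le1$. We study the full range of admissible $b\ge0$ for processes over $\R^d$. It is an interval with right endpoint $b_d(t)$, and we prove that $b_d(t)>1$ for bounded tracial processes with analytic conjugate variables. For the $q$-Gaussian process with fixed $0<|q|<1$ we show that $b_d>1$ for all finite $d$, and that
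$$\log(b_d-1)=-\frac{(\log d)^2}{4\log(1/|q|)}+O(\log d),\qquad d\to\infty.$$
For $d=1$ we compute the endpoint whenever the law is freely infinitely divisible and determined by its moments. For the normal law it is $1.417\ldots$. We also replace strong multiplicativity by a necessary and sufficient condition.
\end{abstract}

\noindent{\it MSC:} primary 46L54; secondary 05A18, 60E07

\noindent{\bf Keywords:} Gaussian processes; Pair-partitions; Positive definite functions; Conjugate variables; Free convolutions

\section{Introduction}

We extend the main theorem of M.~Bo\.zejko and W.~Bo\.zejko \cite[Theorem 3]{BB}. That theorem starts from a normalized generalized Gaussian process $G$ with a strongly multiplicative function $t$, and from a free Gaussian process $G_0$ which is free from $G$. It states that for $0\le b\le 1$ the process $\sqrt b\,G+\sqrt{1-b}\,G_0$ has the function $b^Ht$. The positivity of $b^H$ had been proved by Buchholz (see \cite{BB}), and the underlying statistic comes from the work of Bryc, Dembo and Jiang \cite{BDJ} on Markov matrices. For $b>1$ the free Gaussian part has to be removed instead of added, and free products no longer provide positivity. Problem~2 of \cite{BB} asks about this case for one classical Gaussian variable. Problem~3 asks whether strong multiplicativity is needed.

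The paper is organized as follows. Sections 2 and 3 contain the definitions and the answer to Problem 3: the formula $b^Ht$ holds exactly when $t$ \emph{splits at singletons}, and this is strictly weaker than strong multiplicativity. Section~4 gives estimates on the $q$-Fock space. The main theorem is in Section~5. It shows that in finite dimension one can pass $b=1$ for every such process which is bounded, tracial and has analytic conjugate variables. For the $q$-Gaussian process, $0<|q|<1$, it determines $1-1/b_d$, which decays faster than any power of $d$, up to a factor $O(\sqrt d\log^3(3d))$. In Section~6 we find the exact endpoint for $d=1$ when the law is freely infinitely divisible and determined by its moments. This answers Problem~2. Section~7 lists what remains open.

We know of no earlier result on these endpoints. In one variable, the closest works are the failure of the free Cram\'er theorem \cite{BV2} and the examples of laws with negative free Gaussian part in \cite{HMSU}. The normal law is freely infinitely divisible \cite{BBLS}, and its free L\'evy--Khintchine formula has no semicircular term \cite{HU}. So the semicircular factor found here cannot be seen inside the freely infinitely divisible class. In several variables, the $q$-Gaussians have conjugate variables given by power series, by Dabrowski \cite{D} for small $|q|$ and by Miyagawa and Speicher \cite{MS} for all $|q|<1$. Voiculescu \cite{V} showed that a free semicircular summand produces conjugate variables. Our Main Lemma yields a converse when these are analytic.

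\section{Definitions and remarks on singletons}

Let $\mathcal P_2(2n)$ be the set of pair-partitions of $\{1,\dots,2n\}$, and let $cr(V)$ count the crossings of $V$. A block is a \emph{singleton} if it crosses no other block. We write $\Sing V$ for the set of singletons and $H(V)=n-|\Sing V|$. All functions $t$ on pair-partitions are normalized by $t(\emptyset)=t(\{(1,2)\})=1$. Pair-partitions of other ordered sets are relabelled increasingly. A function is \emph{strongly multiplicative} if $t(V)$ is the product of its values on the connected components of the crossing graph of $V$.

\begin{definition}
The function $t$ \emph{splits at singletons} if $t(V)=t(V')t(V'')$ for every $V$ and every singleton of $V$. Here $V'$ consists of the blocks nested inside that singleton, and $V''$ of the other remaining blocks.
\end{definition}

Every strongly multiplicative function has this property.

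Fix $d<\infty$ and let $\A=\C\langle x_1,\dots,x_d\rangle$ with $x_i^*=x_i$. The free difference quotients are given on monomials by $\partial_iw=\sum_{w=ux_iv}u\otimes v$. We use free cumulants $r_n$ as in \cite{NS}.

\begin{definition}
For a unital linear functional $\varphi$ on $\A$ and $s\in\R$, let $\varphi^{[s]}$ be the unital functional obtained by adding $s\delta_{ij}$ to $r_2(x_i,x_j)$ and keeping all other free cumulants of $x_1,\dots,x_d$. We call $s\mapsto\varphi^{[s]}$ the \emph{free heat flow}.
\end{definition}

If $\varphi$ is the law of $X$ and $s\ge0$, then $\varphi^{[s]}$ is the law of $X+\sqrt sS$, where $S$ is a standard semicircular family free from $X$. Hence the flow preserves positivity for $s\ge0$.

Let $A$ be a family of disjoint, mutually non-crossing pairs in $\{1,\dots,n\}$. Two points belonging to no pair of $A$ are in the same \emph{face} if each pair of $A$ encloses both of them or neither.

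\begin{lemma}\label{heat}
Let $w=x_{i_1}\cdots x_{i_n}$, and let $w_Q$ be its subword on the positions $Q$. Then
\begin{align}
\varphi^{[s]}(w)&=\sum_As^{|A|}\prod_{(k,l)\in A}\delta_{i_ki_l}\prod_{Q\text{ face of }A}\varphi(w_Q),\label{faces}\\
\frac d{ds}\varphi^{[s]}(w)&=\sum_i\ \sum_{w=w_1x_iw_2x_iw_3}\varphi^{[s]}(w_2)\,\varphi^{[s]}(w_1w_3).\label{ode}
\end{align}
Among unital functionals, \eqref{ode} has only one solution with initial value $\varphi$. If $s>0$ and $\varphi^{[-s]}$ is positive, then
\begin{equation}\label{fisher}
s\,|(\varphi\otimes\varphi)(\partial_ip)|^2\le\varphi(p^*p),\qquad p\in\A.
\end{equation}
\end{lemma}

\begin{proof}
Expand each factor $r_2+s\delta$ in the moment-cumulant formula, and let $A$ be the set of blocks where $s\delta$ is chosen. The other blocks form an arbitrary non-crossing partition of each face. This gives \eqref{faces}. The coefficient of $u$ in $(\varphi^{[s]})^{[u]}=\varphi^{[s+u]}$ gives \eqref{ode}. Uniqueness follows by induction on the length of $w$.

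The last claim is Voiculescu's bound \cite{V}. Realize $\varphi$ as the law of $X=Y+\sqrt sS$ in a free product state $\varepsilon$. The moment-cumulant formula gives $\varepsilon(S_ip(X))=\sqrt s\,(\varphi\otimes\varphi)(\partial_ip)$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Generalized Gaussian processes over $\R^d$. Examples}

A function $t$ defines a functional $\varphi_t$ on $\A$, which vanishes on odd monomials and satisfies
$$\varphi_t(x_{i_1}\cdots x_{i_{2n}})=\sum_{V\in\mathcal P_2(2n)}t(V)\prod_{(k,l)\in V}\delta_{i_ki_l}.$$
We call $t$ \emph{$d$-positive} if $\varphi_t(p^*p)\ge0$ for all $p\in\A$. This means that there is a generalized Gaussian process $G(f)$, $f\in\R^d$, with function $t$; the law of $(G(e_1),\dots,G(e_d))$ is then $\varphi_t$. Positive definiteness in the sense of \cite{BS2} is $d$-positivity for every $d$. The basic example is $t=q^{cr}$, $|q|\le1$ \cite{BS1}. For $q=0$ it gives $G_0$.

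For $b>0$ and $V\in\mathcal P_2(2n)$ put
$$t_b(V)=\sum_{A\subset\Sing V}(1-b)^{|A|}\,b^{\,n-|A|}\,\pi_A(V),\qquad \pi_A(V)=\prod_{Q\text{ face of }A}t(V|_Q).$$

\begin{proposition}\label{split}
For every $t$, every $b>0$ and every monomial $w$,
\begin{equation}\label{dil}
\varphi_{t_b}(w)=b^{|w|/2}\,\varphi_t^{[1/b-1]}(w).
\end{equation}
In particular, if $G$ has the function $t$ and $b\le1$, the free sum $\sqrt b\,G+\sqrt{1-b}\,G_0$ has the function $t_b$. For any fixed $b>0$, $b\ne1$, we have $t_b=b^Ht$ if and only if $t$ splits at singletons.
\end{proposition}

\begin{proof}
To choose $A$ and a pair-partition of each face is the same as to choose $V$ and a subset $A\subset\Sing V$. So \eqref{dil} follows from \eqref{faces}.

Suppose that the splitting property holds for all partitions with fewer blocks than $V$. Adding a singleton to $A$ cuts one face in two. Hence all $\pi_A(V)$ with $A\neq\emptyset$ are equal to $\pi=\pi_{\Sing V}(V)$, while $\pi_\emptyset(V)=t(V)$. The binomial formula gives
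$$t_b(V)-b^{H(V)}t(V)=(b^{H(V)}-b^n)(\pi-t(V)).$$
If $V$ has no singleton, this is zero. Otherwise the first factor is nonzero, and $\pi=t(V')t(V'')$ for each singleton. Both implications follow by induction.
\end{proof}

\begin{example}
Let $u(0)=1$ and $u(k)=2^{-k-1}$ for $k\ge1$. Put $t(V)=\prod_Qu(|Q|/2)$, where $Q$ runs over the faces of $\Sing V$. This function splits at singletons. It equals $1/8$ on $\{(1,3),(2,4)\}$ and $1/32$ on two adjacent copies of that partition, so it is not strongly multiplicative.

It is nevertheless positive definite. Let $B=\C^2$, let $\mathrm{tr}$ be the average of the coordinates, and let $p=(1,0)$. The map $\omega(z)=\mathrm{tr}(z)1-pz/2$ is completely positive on $B$. Take independent standard normal variables $g_i$, with the $B$-valued expectation $\mathrm{id}\otimes\mathbb E$. Take $B$-valued semicircular elements $S_i$ with covariance $\delta_{ij}\omega$, free from them over $B$ \cite{Sp}. Put $G_i=2^{-1/2}pg_i+S_i$. The only nonzero $B$-valued cumulants are $r_2^B(G_iz,G_j)=\delta_{ij}\mathrm{tr}(z)1$ and, for $k\ge2$,
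$$r^B_{2k}(G_{i_1}z_1,\dots,G_{i_{2k-1}}z_{2k-1},G_{i_{2k}})=(p/2)^kz_1\cdots z_{2k-1}\,r_{2k}(g_{i_1},\dots,g_{i_{2k}}).$$
The last factor counts the connected pair-partitions which pair equal indices \cite[Main Lemma]{BB}. Thus, in the moment-cumulant formula, each singleton applies $\mathrm{tr}$ to what it encloses, and each other block contributes $p/2$. Since $\mathrm{tr}((p/2)^k)=u(k)$, composing the expectation with $\mathrm{tr}$ gives a state in which $(G_i)$ has law $\varphi_t$.
\end{example}

\begin{definition}
For a $d$-positive function $t$ put
$$\sigma_d(t)=\sup\{s\ge0:\varphi_t^{[-s]}\text{ is positive}\},\qquad b_d(t)=\frac1{1-\sigma_d(t)}\in[1,\infty].$$
\end{definition}

Here $\sigma_d(t)\le1$, because $\varphi_t^{[-s]}(x_1^2)=1-s$.

\section{The $q$-Gaussian process and free difference quotients}

Let $0<|q|<1$. The letters $c$ and $C$ denote positive constants which depend \emph{only on $q$} and may change from line to line.

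Let $\F=\bigoplus_n\F_n$ be the algebraic $q$-Fock space over $\C^d$, with the $q$-inner product, linear in the second variable. The words of length $n$ in the letters $1,\dots,d$ form a basis of $\F_n$, and their inner products are real. We write $\Omega$ for the empty word, $uv$ for concatenation, $\bar w$ for the reversed word, and $N$ for the number operator. The process is $X_\ell=a_\ell^*+a_\ell$, where
$$a_\ell^*w=\ell w,\qquad a_\ell(w_1\cdots w_n)=\sum_kq^{k-1}\delta_{\ell w_k}\,w_1\cdots\widehat{w_k}\cdots w_n.$$
Put $a_w=a_{w_1}\cdots a_{w_n}$. For a set $K$ of positions in a word, let $\iota(K)$ be the number of pairs of positions $k<k'$ with $k\in K$ and $k'\notin K$. We need four known facts.

\begin{enumerate}
\item[(F1)] The vacuum state is a faithful trace on $W^*(X)$. The map $p\mapsto p(X)\Omega$ identifies $\A$ with $\F$, and then $w^*=\bar w$ for words $w$. Reversal is unitary on each $\F_n$ \cite{BS1,BKS}.
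\item[(F2)] The concatenation $U_{k,m}:\F_k\otimes\F_m\to\F_{k+m}$ has norm at most $C$, and $U_{k,m}^*u=\sum_{|K|=m}q^{\iota(K)}u_{K^c}\otimes u_K$ \cite{Bo2}.
\item[(F3)] Put $\lambda_i\Omega=0$ and $\lambda_i(\ell w)=\delta_{i\ell}w$. Then $\sum_i\|\lambda_iv\|^2\le C\|v\|^2$ for $v\in\F$. This is the inequality $1\otimes P^{(n)}\le CP^{(n+1)}$ for the $q$-symmetrizers; see \cite[Theorem 1]{Bo1}, up to reversal.
\item[(F4)] The product of $\A$ is given on words by the Wick formula \cite{BKS}
$$u\cdot v=\sum_Kq^{\iota(K)}\,u_{K^c}\,(a_{u_K}v).$$
\end{enumerate}

Let $\kappa_j:\F_j\otimes\F_j\to\C$ be the linear functional with $\kappa_j(u\otimes v)=\langle u,v\rangle$ on words. A real orthonormal basis shows that $\|\kappa_j\|=d^{j/2}$. Since $a_{\bar w}$ is the adjoint of $v\mapsto wv$,
\begin{equation}\label{ann}
a_{\bar w}v=(\kappa_j\otimes1)(w\otimes U_{j,m-j}^*v),\qquad |w|=j\le m,\quad v\in\F_m.
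\end{equation}
Define $\Gamma_j:\F_k\otimes\F_m\to\F_{k-j}\otimes\F_{m-j}$ by
\begin{align*}
\Gamma_j(u\otimes v)&=\sum_{|K|=j}q^{\iota(K)}u_{K^c}\otimes a_{\overline{u_K}}\,v\\
&=(1\otimes\kappa_j\otimes1)(U_{k-j,j}^*u\otimes U_{j,m-j}^*v),
\end{align*}
with $\Gamma_j=0$ there if $j>\min(k,m)$. By (F2), $\|\Gamma_j\|\le Cd^{j/2}$. Finally put
$$\Delta_iw=\sum_{w=uiv}u\otimes v,\qquad c_j=(-1)^jq^{j(j+1)/2}.$$

The next lemma isolates the dependence of $\partial_i$ on the dimension. A uniform lower bound for concatenation, as in (a), was recently obtained in \cite[Proposition 5.1]{KLW}. Part (b) is an operator form of the combinatorial formulas of \cite{MS}, where the importance of the quadratic exponent in $c_j$ was noticed. We give short proofs of both parts.

\begin{lemma}\label{fock}
\textup{(a)} The component $\F_{k+m+1}\to(\F_k\otimes\F_m)^{\oplus d}$ of $(\Delta_1,\dots,\Delta_d)$ is invertible. It and its inverse have norm at most $C$.

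\textup{(b)} $\partial_i=\sum_{j\ge0}c_j\Gamma_j\Delta_i$ on $\F$.
\end{lemma}

\begin{proof}
Directly from the definitions,
\begin{equation}\label{comm}
\begin{aligned}
\Delta_ia_\ell^*v&=(a_\ell^*\otimes1)\Delta_iv+\delta_{i\ell}\,\Omega\otimes v,\\
\Delta_ia_\ell&=(a_\ell\otimes1+q^{N+1}\otimes a_\ell)\Delta_i.
\end{aligned}
\end{equation}

(a) The inverse is concatenation on $\F_k\otimes\F_1\otimes\F_m$, which is bounded by (F2). The adjoint of the second relation in \eqref{comm} reads
$$\Delta_i^*(\ell u\otimes v)=a_\ell^*\Delta_i^*(u\otimes v)-q^{|u|+1}\Delta_i^*(u\otimes\ell v).$$
Also $\Delta_i^*(\Omega\otimes v)=\lambda_i^*v$. Apply the recursion to all letters of a word $u$ of length $k$, and let $K$ be the set of positions moved to the second factor. If $|K|=j$, then $\sum_{p\in K}(k-p+1)=j(j+1)/2+\iota(K)$. Therefore
$$\Delta_i^*(u\otimes v)=\sum_jc_j\sum_{|K|=j}q^{\iota(K)}\,u_{K^c}\,\lambda_i^*(\overline{u_K}\,v).$$
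As a row indexed by $i$, the inner sum is a composition of $U_{k-j,j}^*$, a reversal, a concatenation, the row $(\lambda_i^*)_i$, and another concatenation. By (F1)--(F3) its norm is at most $C$. Since $\sum_j|c_j|<\infty$, (a) follows.

(b) The operator $\Gamma_j$ commutes with $a_\ell\otimes1$, by the adjoint of $a_\ell^*U=U(a_\ell^*\otimes1)$. Let $j\ge1$. Separating the sets $K$ which contain the first position, we get
$$\Gamma_j(a_\ell^*\otimes1)=(a_\ell^*\otimes1)\Gamma_j+(q^N\otimes1)\Gamma_{j-1}(1\otimes a_\ell).$$
Counting degrees, we get
$$\Gamma_{j-1}(q^{N+1}\otimes a_\ell)=q^j(q^N\otimes1)\Gamma_{j-1}(1\otimes a_\ell).$$
As $c_j+q^jc_{j-1}=0$, the operator $\Theta=\sum_jc_j\Gamma_j$ satisfies
$$\Theta(X_\ell\otimes1+q^{N+1}\otimes a_\ell)=(X_\ell\otimes1)\Theta.$$
With \eqref{comm} this gives $\Theta\Delta_iX_\ell v=(X_\ell\otimes1)\Theta\Delta_iv+\delta_{i\ell}\Omega\otimes v$. Moreover $\Theta\Delta_i\Omega=0$. These two rules characterize $\partial_i$.
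\end{proof}

We multiply in $\A\otimes\A^{op}$, that is, $(u\otimes v)(u'\otimes v')=(u\cdot u')\otimes(v'\cdot v)$. The following is a two-factor version of the argument of \cite{Bo2}.

\begin{lemma}\label{prod}
Let $z\in\F_k\otimes\F_m$ and $z'\in\F_{k'}\otimes\F_{m'}$. The components of $zz'$ have bidegrees $(k+k'-2j,\,m+m'-2j')$ with $0\le j\le k$ and $0\le j'\le m$. Each has norm at most $C\|z\|\|z'\|$.
\end{lemma}

\begin{proof}
By (F4) and \eqref{ann}, the component $(j,j')$ is obtained in three steps. First apply maps $U^*\otimes U^*$ to $z$ and to $z'$. Next contract the factors $\F_j\otimes\F_{j'}$ of the first result with those of the second, using reversal and $\kappa_j,\kappa_{j'}$. Then apply $U\otimes U$. In real orthonormal bases the contraction is a product of two matrices, so its Hilbert--Schmidt norm is at most the product of their Hilbert--Schmidt norms. The other steps are bounded by (F2).
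\end{proof}

\section{The main theorem}

Let $X=(X_1,\dots,X_d)$ be self-adjoint elements of a von Neumann algebra $M$ with a faithful normal tracial state $\tau$, and let $\varphi$ be their law. We say that $X$ has \emph{analytic conjugate variables} if there are power series $\xi_i=\sum_w\xi_{i,w}w$ and a number $\rho>\max_i\|X_i\|$ such that $\sum_w|\xi_{i,w}|\rho^{|w|}<\infty$ and
$$\tau(\xi_i(X)p(X))=(\varphi\otimes\varphi)(\partial_ip),\qquad p\in\A,\quad 1\le i\le d.$$

\begin{theorem}\label{main}
Let $d<\infty$, and let $G$ be a generalized Gaussian process over $\R^d$ whose function $t$ splits at singletons.
\begin{enumerate}
\item[(i)] For $0\le b<\infty$, the function $b^Ht$ is the function of a generalized Gaussian process $X_b$ over $\R^d$ if and only if $b\le b_d(t)$. In distribution, with free summands,
\begin{align*}
X_b&=\sqrt b\,G+\sqrt{1-b}\,G_0&&\text{if }b\le1,\\
G&=\sqrt{1/b}\,X_b+\sqrt{1-1/b}\,G_0&&\text{if }1\le b\le b_d(t).
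\end{align*}
If $t$ is strongly multiplicative, so is $b^Ht$.
\item[(ii)] If $\varphi_t$ is the law of a bounded tracial tuple with analytic conjugate variables, then $b_d(t)>1$.
\item[(iii)] Let $t=q^{cr}$ with $0<|q|<1$, and put
$$\theta=\exp\frac{(\log d)^2}{4\log(1/|q|)}.$$
There are $c,C>0$, depending only on $q$, such that for all $d\ge1$
$$\frac{c}{\theta\,\log^3(3d)}\ \le\ 1-\frac1{b_d(t)}\ \le\ \frac{C\sqrt d}{\theta}.$$
\end{enumerate}
\end{theorem}

For the lower bounds we construct operators with law $\varphi^{[s]}$, $s<0$, inside $C^*(X)$, by moving the tuple along its conjugate variables. This description of the heat flow is known, see for instance \cite{JLS}. The change of variables for conjugate variables and the use of power series norms come from Guionnet and Shlyakhtenko \cite{GS}. The equation loses one derivative, and we solve it in both time directions by the Cauchy--Kovalevskaya method in a scale of Banach spaces, see \cite{Ni}. No convexity and no closeness to the semicircular law is needed.

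Let $X$ be a tuple in $(M,\tau)$ as above. Put $\E=\A^d$ and $\Z=M_d(\A\otimes\A^{op})$. Define $J:\E\to\Z$ by $(Jy)_{ij}=\partial_jy_i$, so that $Jx=I$ for $x=(x_1,\dots,x_d)$. Let $(u\otimes v)^\dagger=v^*\otimes u^*$, and let $\dagger$ act on $\Z$ entrywise, without transposition. It is conjugate-linear and multiplicative, and $J(y^*)=(Jy)^\dagger$.

Suppose that $\E=\bigoplus_{n\ge0}\E_n$ and $\Z=\bigoplus_{n\ge0}\Z_n$ are direct sums of finite-dimensional normed spaces, that $*$ and $\dagger$ map each summand isometrically onto itself, and that $I\in\Z_0$. Put $\|z\|_r=\sum_ne^{rn}\|z_n\|$, and let $\E^r,\Z^r$ be the completions.

\begin{mainlemma}
Let $r_1=r_0+\eta$ with $\eta>0$. Assume that there are $\alpha,\beta,\gamma>0$ such that the following hold for all $r,r'\in[r_0,r_1]$.
\begin{enumerate}
\item[(A1)] Evaluation at $X$ is bounded from $\|\cdot\|_{r_0}$ to the operator norms of $M^d$ and $M_d(M\bar\otimes M^{op})$.
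\item[(A2)] $\|ZZ'\|_r\le\alpha\|Z\|_r\|Z'\|_r$.
\item[(A3)] $\|Jy\|_{r'}\le\beta(r-r')^{-1}\|y\|_r$ if $r'<r$.
\item[(A4)] There is a linear map $T:\Z\to\E^{r_1}$, independent of $r$, with $\|TZ\|_r\le\gamma\|Z\|_r$ and
$$\tau\big(p(X)\,(TZ)_i(X)\big)=\sum_j(\varphi\otimes\varphi)\big((\partial_jp)Z_{ji}\big),\qquad p\in\A.$$
\end{enumerate}
Then for every real $s$ with
$$|s|<\frac{\eta}{2e\,\alpha\beta\gamma\,\|I\|}$$
the functional $\varphi^{[s]}$ is the law of a self-adjoint tuple in the unital $C^*$-algebra generated by $X$. In particular it is positive.
\end{mainlemma}

\begin{proof}
The map $Z\mapsto(T(Z^\dagger))^*$ also satisfies (A4), because $\varphi\otimes\varphi$ turns $\dagger$ into complex conjugation. Averaging it with $T$, we may assume that $T(Z^\dagger)=(TZ)^*$. We extend all maps to the completions.

\emph{Step 1. We solve $y'=\frac12T((Jy)^{-1})$, $y(0)=x$.} Put $B_0=I$ and, for $n\ge1$,
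$$y^{(n)}=\frac1{2n}TB_{n-1},\qquad A_n=Jy^{(n)},\qquad B_n=-\sum_{k=1}^nA_kB_{n-k}.$$
By induction these lie in $\E^r$ or $\Z^r$ for all $r<r_1$, and they are fixed by $*$ or $\dagger$. Define
$$[Z]_n=\alpha\sup_{0<u\le\eta}u^n\|Z\|_{r_1-u}.$$
Then $[ZZ']_{n+m}\le[Z]_n[Z']_m$. By (A3) and (A4),
$$\|A_n\|_{r_1-u}\le\frac{\beta\gamma}{2u}\,\|B_{n-1}\|_{r_1-u(n-1)/n}.$$
Since $(n/(n-1))^{n-1}\le e$ for $n\ge2$, and $\|I\|_r$ does not depend on $r$, we get
$$[A_n]_n\le\tfrac12e\beta\gamma\,[B_{n-1}]_{n-1},\qquad n\ge1.$$
Let $\Lambda=\frac12e\alpha\beta\gamma\|I\|$, $m_0=1$, and $m_n=[B_n]_n$ for $n\ge1$. By (A2), $[I]_0=\alpha\|I\|\ge1$. Hence
$$[A_n]_n\le\Lambda m_{n-1},\qquad m_n\le\Lambda\sum_{k=1}^nm_{k-1}m_{n-k}.$$
Comparison with the Catalan recursion gives $m_n\le(4\Lambda)^n$. So the series
$$y(s)=x+\sum_{n\ge1}s^ny^{(n)},\qquad A(s)=I+\sum_{n\ge1}s^nA_n,\qquad B(s)=\sum_{n\ge0}s^nB_n$$
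converge absolutely in $\|\cdot\|_{r_0}$ for $|s|<\eta/(4\Lambda)$, which is the stated range. They satisfy $A(s)B(s)=I$ and $y'(s)=\frac12TB(s)$. For real $s$, the tuple $Y(s)=y(s)(X)$ is self-adjoint and lies in the $C^*$-algebra of $X$.

\emph{Step 2. We identify the law of $Y(s)$.} For $y\in\E$ and $p\in\A$ we have the chain rule $\partial_j(p(y))=\sum_k(\partial_kp)(y)\,(Jy)_{kj}$. With $Y=y(X)$, (A4) therefore gives, for $Z\in\Z^{r_0}$,
\begin{equation}\label{chain}
\tau\big(p(Y)(TZ)_i(X)\big)=\sum_k(\tau\otimes\tau)\big((\partial_kp)(Y)\,((Jy)Z)_{ki}(X)\big).
\end{equation}
Each $y^{(n)}$ belongs to $\E^r$ for some $r>r_0$. By (A3), the pair $(y^{(n)},A_n)$ lies in the closure of the graph of $J|_\E$ in $\E^{r_0}\times\Z^{r_0}$. Hence so does $(y(s),A(s))$. By (A1), \eqref{chain} remains true with $Y(s),A(s)$ in place of $Y,Jy$. Take $Z=B(s)$, and let $\varphi_s$ be the law of $Y(s)$. Then
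$$\tau\big(p(Y(s))\,Y_i'(s)\big)=\tfrac12(\varphi_s\otimes\varphi_s)(\partial_ip).$$
For a monomial $w$, traciality now gives
$$\frac d{ds}\varphi_s(w)=\frac12\sum_i\sum_{w=ux_iv}(\varphi_s\otimes\varphi_s)(\partial_i(vu)).$$
Every pair of equal letters of $w$ occurs twice in this sum, both times with the value it has in \eqref{ode}. Since $\varphi_0=\varphi$, Lemma~\ref{heat} yields $\varphi_s=\varphi^{[s]}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Positivity is preserved by pointwise limits and by the forward flow. So $\varphi_t^{[s]}$ is positive exactly when $s\ge-\sigma_d(t)$. For $b>0$, the criterion and the two identities follow from Proposition~\ref{split}. For $b=0$, the function $b^Ht$ is the indicator of the non-crossing pair-partitions, which gives $G_0$. Finally, $H$ is additive over connected components.

\medskip
(ii) Let $R=\max_i\|X_i\|\ge1$, and choose $r_0,r_1$ with $R<e^{r_0}<e^{r_1}=\rho$. Grade $\E$ and $\Z$ by total degree, and use the $\ell^1$-norm of all monomial coefficients. Then (A1)--(A3) hold with $\alpha=\beta=1$, since $ne^{-un}\le1/u$. Following Voiculescu's formula for $\partial_j^*$ \cite{V}, put $(TZ)_i=\sum_jT_j(Z_{ji})$, where
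$$T_j(u\otimes v)=v\xi_ju-v\,(\varphi\otimes1)(\partial_ju)-(1\otimes\varphi)(\partial_jv)\,u.$$
The conjugate relation for $upv$ and the Leibniz rule give the identity in (A4). For a monomial $u$,
$$\|(\varphi\otimes1)(\partial_ju)\|_r\le\|u\|_r\sum_{k\ge0}R^ke^{-r(k+1)}=\frac{\|u\|_r}{e^r-R},$$
and the same holds for $1\otimes\varphi$. So (A4) holds with $\gamma=\max_j\|\xi_j\|_{r_1}+2/(e^{r_0}-R)$. The Main Lemma gives $\sigma_d(t)>0$.

\medskip
(iii) Recall that $1-1/b_d(t)=\sigma_d(t)$. Put $L=\log(1/|q|)$ and $j_0=(\log d-L)/(2L)\ge-1/2$. Completing the square,
\begin{equation}\label{square}
c_j^2d^j=e^{L/4}\,\frac{\theta}{\sqrt d}\,e^{-L(j-j_0)^2}.
\end{equation}

\emph{Upper bound.} Choose an integer $j\ge0$ with $|j-j_0|\le1/2$. The vector $\Gamma_j^*(\Omega\otimes\Omega)\in\F_j\otimes\F_j$ represents $\kappa_j$, so it has norm $d^{j/2}$. Let
$$p=\Delta_1^*\Gamma_j^*(\Omega\otimes\Omega)\in\F_{2j+1}.$$
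Lemma~\ref{fock} gives $\|p\|\ge cd^{j/2}$ and $(\varphi_t\otimes\varphi_t)(\partial_1p)=c_j\|p\|^2$. By \eqref{fisher}, $\sigma_d(t)\,c_j^2\|p\|^2\le1$. Now \eqref{square} yields $\sigma_d(t)\le C\sqrt d/\theta$.

\emph{Lower bound.} We apply the Main Lemma with Fock space norms and
$$r_0=\eta=1/\log(3d)<1,\qquad r_1=2\eta.$$
Let $\E_n=\F_n^{\oplus d}$, with its Hilbert norm. For a matrix $Z$ with entries in $\F_k\otimes\F_m$ put $\|Z\|^2=\sum_{i,\ell}\|Z_{i\ell}\|^2$. Let $\Z_n$ be the $\ell^1$-sum of these Hilbert spaces over $k+m=n$. The involutions are isometric by (F1), and $\|I\|=\sqrt d$. Put
$$W=\sum_{j\ge0}|c_j|\,d^{j/2}e^{4j\eta}.$$
Since $\eta|j_0|\le C$, we have $e^{4j\eta}\le Ce^{4|j-j_0|}$. So \eqref{square} gives $W^2\le C\theta/\sqrt d$.

(A1) By Lemma~\ref{prod}, multiplication by $z\in\F_k\otimes\F_m$ on $L^2(M\bar\otimes M^{op})$ is a sum of $(k+1)(m+1)$ operators. Each shifts the bidegree by a fixed amount, and so has norm at most $C\|z\|$. As $r_0>0$, evaluation is bounded on $\Z$. The case $m=0$ covers $\E$.

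(A2) By the Cauchy--Schwarz inequality, Lemma~\ref{prod} holds for matrices with the same constant. The component $(j,j')$ gains the factor $e^{-2r(j+j')}$ in the weighted norm. Summing over $j,j'$, we may take $\alpha=C\eta^{-2}$.

(A3) Let $y\in\E_n$. There are $n$ bidegrees $(k,m)$ with $k+m=n-1$, and $\Gamma_j$ does not raise degrees. By Lemma~\ref{fock},
$$\|Jy\|_{r'}\le Cn\,e^{r'n}\sum_j|c_j|d^{j/2}\,\|y\|\le\frac{CW}{r-r'}\|y\|_r.$$
So we may take $\beta=CW$.

(A4) With $(u\otimes v)^*=u^*\otimes v^*$, define the linear map $T$ by
$$\big((TZ)_i\big)^*=\sum_{j\ge0}c_j\sum_\ell\Delta_\ell^*\Gamma_j^*\big((Z_{\ell i})^*\big).$$
If $Z$ has bidegree $(k,m)$, the $j$-th term lies in $\E_{k+m+2j+1}$. By Lemma~\ref{fock}(a) its norm is at most $C|c_j|d^{j/2}\|Z\|$. So we may take $\gamma=CW$. By Lemma~\ref{fock}(b),
$$\big\langle((TZ)_i)^*,p\big\rangle=\sum_\ell\big\langle(Z_{\ell i})^*,\partial_\ell p\big\rangle,$$
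which by traciality is the identity in (A4).

The Main Lemma now gives
$$\sigma_d(t)\ge\frac{c\,\eta^3}{W^2\sqrt d}\ge\frac{c}{\theta\,\log^3(3d)}.\qedhere$$
\end{proof}

\begin{corollary}
Let $0<|q|<1$. For every finite $d$ there is $b>1$ such that $b^Hq^{cr}$ is $d$-positive, but no $b>1$ works for all $d$. As $d\to\infty$,
$$\log\big(b_d(q^{cr})-1\big)=-\frac{(\log d)^2}{4\log(1/|q|)}+O(\log d).$$
If $q=\pm1$ and $d\ge2$, then $b_d(q^{cr})=1$.
\end{corollary}

\begin{proof}
Only the last claim is not contained in the theorem. For $q=\pm1$ and $p=x_1x_2-qx_2x_1$, the functional of $b^Hq^{cr}$ takes the value $2-2b^2$ at $p^*p$.
\end{proof}

\section{Free convolutions of measures and the case $d=1$}

Let $\gamma_0$ be the standard semicircle law and $D_\lambda$ the dilation by $\lambda$. For a probability measure $\mu$, let $F_\mu$ be the reciprocal of its Cauchy transform. The Voiculescu transform $\phi_\mu(u)=F_\mu^{-1}(u)-u$ is defined on a truncated cone. It determines $\mu$ and is additive under $\boxplus$. Every analytic $F:\C^+\to\C^+$ with $F(iy)/(iy)\to1$ as $y\to\infty$ is of the form $F_\rho$. For these facts see \cite{BV1}.

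If $\mu$ is symmetric, freely infinitely divisible and has variance one, then by \cite{Ma}
$$\phi_\mu(u)=\int\frac{d\nu(x)}{u-x}$$
for a symmetric probability measure $\nu$. Put
$$\psi(r)=\int\frac{r^2}{r^2+x^2}\,d\nu(x)-r^2,\qquad r>0.$$

\begin{theorem}\label{one}
Let $d=1$, and let $\varphi_t$ be the moment functional of a measure $\mu$ which is freely infinitely divisible and determined by its moments. Then
$$\sigma_1(t)=\sup_{r>0}\psi(r).$$
\end{theorem}

\begin{proof}
By determinacy $\mu$ is symmetric. Let $s_*=\sup\psi$, and note that $s_*\ge\psi(0+)\ge0$. We use an inversion in the spirit of Biane \cite{Bi}. For $s>0$ and $u\in\C^+$ put
$$K_s(u)=u+\phi_\mu(u)-\frac su.$$
By convexity, $\frac12(|u-x|^{-2}+|u+x|^{-2})\ge(|u|^2+x^2)^{-1}$. As $\nu$ is symmetric,
\begin{equation}\label{circle}
\im K_s(u)\le\frac{\im u}{|u|^2}\big(s-\psi(|u|)\big),\qquad K_s(ir)=\frac ir\big(s-\psi(r)\big).
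\end{equation}

Suppose that $\varphi_t^{[-s]}$ is positive. By Hamburger's theorem and symmetrization, it is the moment functional of a symmetric probability measure $\rho$. By determinacy, $\mu=\rho\boxplus D_{\sqrt s}\gamma_0$. Hence $K_s(F_\rho(z))=z$ on an open set, and so on all of $\C^+$. By symmetry $F_\rho(iy)=ir_y$ with $r_y>0$, and \eqref{circle} gives
$$y\,r_y=s-\psi(r_y)\ge s-1+r_y^2.$$
So $r_y$ stays bounded as $y\downarrow0$, and then $\psi(r_y)\to s$. Thus $s\le s_*$.

Conversely, let $0<s<s_*$. Choose $r$ with $s<\psi(r)$; in particular $s<1$. Let $D=\{u\in\C^+:|u|>r\}$. On $D$ we have
$$\im K_s(u)\le(1+s/r^2)\im u,\qquad|K_s(u)-u|\le2/\im u.$$
By \eqref{circle}, $\im K_s<0$ on the open half-circle $|u|=r$. Hence, when $z$ ranges over a compact subset of $\C^+$, the solutions $u\in D$ of $K_s(u)=z$ stay in a compact subset of $D$. By Rouch\'e's theorem their number, with multiplicity, is locally constant in $z$, and so constant.

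Take $z=iy$ with $y$ large. All solutions in $D$ then lie in the half-plane $\im u>2$. There $|K_s'-1|\le1/2$, so $K_s$ is injective. Rouch\'e's theorem gives a solution with $|u-iy|<1$. So the number of solutions is one.

We obtain an analytic $F:\C^+\to D$ with $K_s\circ F=\mathrm{id}$ and $F(iy)/(iy)\to1$. Thus $F=F_\rho$ with $\phi_\rho(u)=\phi_\mu(u)-s/u$, that is, $\mu=\rho\boxplus D_{\sqrt s}\gamma_0$. Realize $\mu$ as the law of a free sum $Y+\sqrt sS$, with $Y$ affiliated with a tracial von Neumann algebra. The sum lies in every $L^p$, $p<\infty$, and $S$ is bounded. So $\rho$ has all moments. Its moment functional is $\varphi_t^{[-s]}$, which is therefore positive.
\end{proof}

Let $g$ and $\Phi$ be the density and the distribution function of $N(0,1)$.

\begin{corollary}
Let $y_*=0.8399\ldots$ be the unique positive root of
$$(1-y^2)\Phi(y)=y\,g(y).$$
For $b\ge0$, the numbers $\sum_{V\in\mathcal P_2(2n)}b^{H(V)}$ are the even moments of a symmetric probability measure if and only if
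$$b\le y_*^{-2}=1.417\ldots.$$
Moreover, for $0<q<1$,
$$1-\frac1{b_1(q^{cr})}=\max_{x>1}\ \frac{x-1}{(1-q)\sum_{j\ge0}q^{j(j+1)/2}x^{j+1}}.$$
\end{corollary}

\begin{proof}
These laws are determined by their moments, and they are freely infinitely divisible by \cite{BBLS,ABBL}. So Theorems \ref{main}(i) and \ref{one} apply. If $y>0$ and $F_\mu(iy)=ir$, then $ir+\phi_\mu(ir)=iy$, which means $\psi(r)=-yr$.

For the normal law, $r=g(y)/\Phi(-y)$. This is a real-analytic map of $\R$ onto $(0,\infty)$, and $\psi$ is real-analytic. So $\psi(r)=-yr$ holds for all real $y$, and
$$\sigma_1=\max_{y>0}\frac{y\,g(y)}{\Phi(y)}.$$
The derivative of this quotient is $gf/\Phi^2$, where $f=(1-y^2)\Phi-yg$. We have $f(0)=1/2$, $f(1)<0$ and $f'=-2y\Phi$. So the maximum is attained at the unique positive root $y_*$ of $f$, and it equals $1-y_*^2$.

For $0<q<1$, the series for the Cauchy transform in \cite[Section 2]{ABBL} gives, for $0<v<1$,
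$$y=\frac{v^{-1}-v}{\sqrt{1-q}},\qquad\frac1r=\sqrt{1-q}\sum_{j\ge0}q^{j(j+1)/2}v^{2j+1}.$$
Again $\psi(r)=-yr$ extends to all $v>0$, and $r$ then takes every positive value. Put $x=v^2$.
\end{proof}

\section{Some open questions}

\noindent{\bf Problem 1.} The two bounds in Theorem \ref{main}(iii) differ by a factor of order $\sqrt d\log^3(3d)$. Is the upper bound the true order?

\medskip
\noindent{\bf Problem 2.} For a bounded tracial process, $b_d(t)>1$ implies finite free Fisher information by \eqref{fisher}, and it follows from analytic conjugate variables. Which regularity condition is equivalent to $b_d(t)>1$?

\medskip
\noindent{\bf Problem 3.} We have treated only $b\ge0$. For which negative $b$ is $b^Hq^{cr}$ a $d$-positive function?

\end{document}
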